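# Using Constraint Propagation to Reach Exact Fixed Points in Oracle-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dlask and Werner (2024) bound a feasible and bounded linear program by moving a dual solution along infeasibility certificates found by constraint propagation. They prove termination when activity of constraints is tested up to a positive threshold. This yields only an approximate fixed point and can take exponentially many steps. We show how to reach an exact fixed point by adding a non-negative combination of certificates to the initial solution, however incomplete the propagation is. Suppose the dual has $m$ inequalities and the certificates are integer vectors with entries bounded in absolute value by a known $\Delta$. Then $O(m^3\log(2m\Delta))$ propagation calls suffice from every feasible initial solution. For a rational initial solution, a deterministic algorithm uses $O(m^6\log(2m\Delta))$ calls and polynomially many further bit operations. These methods use super-linear space. For deterministic monotone propagation, another method stores only $O(m)$ real numbers and needs at most $e\cdot m!$ pivots. None of the methods reads the constraint matrix, so they also apply to super-reparametrizations of Weighted CSPs, where the linear program itself is NP-hard.

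## 1. Introduction

Every feasible dual solution of a linear program (LP) bounds its optimal value. When the program is too large to be solved, one can still try to refute optimality of the current solution by applying constraint propagation to the complementary slackness conditions. A refutation provides a certificate, which is a direction that improves the bound. If propagation finds no refutation, the solution is a *fixed point*. Dlask and Werner (2024) formulated this scheme for general linear programs. It includes the Augmenting DAG algorithm (Koval & Schlesinger, 1976) and the Virtual Arc Consistency (VAC) algorithm (Cooper et al., 2010).

The scheme may run forever (Cooper et al., 2010, Appendix A). The usual remedy, capacity scaling, treats slacks below a threshold $\theta>0$ as zero. Dlask and Werner (2024, Theorem 7) proved that the scheme then terminates, provided that the steps are maximal and the certificates come from a finite set. Their proof bounds the number of steps by an instance-dependent multiple of $1/\theta$, and the output is a fixed point only up to $\theta$. Recent methods based on singleton arc consistency also use thresholds (Lev-Ran, Arkhipov, & Kolmogorov, 2026). For related message-passing algorithms, Voráček and Werner (2024) proved convergence to a fixed point, with precision $\varepsilon$ reached in $O(1/\varepsilon)$ iterations.

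In this article, we remove the threshold and replace finiteness by polynomial bounds. As in the original scheme, the linear program is accessed only through propagation, and the output is the initial solution plus a non-negative combination of certificates. The difference is that the coefficients of earlier certificates can be revised. Let $m$ be the number of dual inequalities. Our results are as follows.

- For integer certificates with entries at most $\Delta$ in absolute value and a strictly feasible initial solution, an exact fixed point is found with $O(m\Lambda)$ calls. Here $\Lambda$ is logarithmic in $m$, $\Delta$ and the ratio of the normalized duality gap to the least initial slack (Theorem 1). At least $m$ calls can be necessary.
- For such certificates and known $\Delta$, $O(m^3\log(2m\Delta))$ calls suffice from any feasible initial solution, regardless of the other data (Theorem 2).
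- If, in addition, the initial solution is rational, the whole computation can be done in deterministic oracle-polynomial time, with $O(m^6\log(2m\Delta))$ calls (Theorem 3).
- For deterministic monotone propagation with arbitrary real certificates, an exact fixed point is found in finitely many steps with $O(m)$ stored numbers (Theorem 4). Our bound on the number of these steps is exponential.

For an explicitly given program, a polynomial LP solver also finds a fixed point, namely an optimum. That point need not be obtainable from certificates, and this route is closed for the NP-hard programs of Section 6.2. Algorithms for LP in the oracle model (Grötschel, Lovász, & Schrijver, 1988; Dadush, Végh, & Zambelli, 2026) do not apply directly, because they need a separation oracle for a fixed convex set. Incomplete propagation can accept a set of active constraints that is later refuted by a combination of its own certificates. Similarly, reductions of optimization to augmentation (Schulz, Weismantel, & Ziegler, 1995) need an improving direction whenever one exists.

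Our tools are classical. Section 3 adapts the center-of-gravity method (Levin, 1965; Newman, 1965) using the characteristic function of a cone, whose logarithm is a known barrier (Güler, 1996). Centering is also used to stabilize column generation (Gondzio, González-Brevis, & Munari, 2016). We put a barrier only on the cone of certificates and none on the dual constraints. The iterates therefore have exactly active constraints, and yet every certificate in the span of the earlier ones makes a central cut. Section 4 adapts the method of simplices of Yamnitsky and Levin (1982). Section 5 uses complementary pivoting in the manner of Scarf (1967) and van der Laan and Talman (1979).

## 2. Propagation Rules and Their Fixed Points

Consider the pair of feasible linear programs

$$\max\{c^Tx \mid Ax\le b\},\qquad \min\{b^Ty\mid A^Ty=c,\ y\in\mathbb R^m_+\}. \tag{1}$$

Let $I^*(y)=\{i\in[m]\mid y_i=0\}$. A dual-feasible $y$ is optimal if and only if, for $I=I^*(y)$, the system $Ax\le b$ has a solution with equality in all rows outside $I$. A Farkas certificate of infeasibility of this system is a vector $d$ with $A^Td=0$, $b^Td<0$ and $d_i\ge0$ for $i\in I$. We need only the following properties of a method that looks for such vectors.

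**Definition 1** (Rule). *Given $I\subseteq[m]$, a* rule *either* accepts *$I$ or* refutes *it, depending only on $I$. In the latter case it returns a* certificate *$d\in\mathcal D$ with $d_i\ge0$ for all $i\in I$. Here $\mathcal D\subseteq\mathbb R^m$ is a non-empty finite set for which there exists $s\in\mathbb R^m_+$ with*

$$s^Td\le-1\qquad\forall d\in\mathcal D. \tag{2}$$

Neither $\mathcal D$ nor $s$ needs to be known. For (1), every primal-feasible $x$ satisfies $(b-Ax)^Td=b^Td<0$, so a multiple of $b-Ax$ serves as $s$. Thus (2) follows from the assumptions of Dlask and Werner (2024, Theorem 7).

The definition also covers the primal form $Ax=b$, $x\ge0$, whose dual constraints are $A^Tu\ge c$. There, $y=A^Tu-c$ is the vector of slacks, a direction $\bar u$ gives $d=A^T\bar u$, and $s$ is a multiple of a feasible $x$.

Fix an initial solution $y^0\in\mathbb R^m_+$, and let $D\subseteq\mathcal D$ denote the set of certificates returned so far.

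**Definition 2** (Generated fixed point). *A point $y\ge0$ is* generated *if $y-y^0\in\operatorname{cone}D$. It is a* fixed point *if the rule accepts $I^*(y)$.*

All iterates of the original scheme are generated. In (1), a generated point is dual-feasible, and its bound is strictly better than that of $y^0$ unless $y=y^0$. We write $G(v)=-s^Tv$. With $s$ as above, this is proportional to the improvement of the bound along $v$. If $v=\sum_d\lambda_dd$ with $\lambda\ge0$, then

$$\sum_d\lambda_d\le G(v),\qquad\text{and}\qquad y^0+v\ge0\ \Longrightarrow\ G(v)\le s^Ty^0. \tag{3}$$

In particular, the generated points form a bounded set.

The next example shows that no choice of thresholds or step sizes makes the original scheme exact or polynomial.

**Example 1.** For a positive integer $k$, maximize $-x_1-x_2$ over $x\ge0$ subject to

$$(k+1)x_1-kx_2=1,\qquad -kx_1+(k+1)x_2=1.$$

The dual solution $u=0$ has slacks $y^0=(1,1)$. Let the rule test each equation separately under the conditions $x\ge0$ and $x_j=0$ for $j\notin I$. Equation $j$ fails exactly when $j\notin I$, and the certificates are $d^1=(-k-1,k)$ and $d^2=(k,-k-1)$. The only fixed point is $0=y^0+d^1+d^2$.

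A feasible step $\alpha d^j$ has $\alpha\le y_j/(k+1)$ and lowers $y_1+y_2$ by $\alpha$. After $t$ steps, therefore,

$$y_1+y_2\ge2\big(k/(k+1)\big)^t\ge2e^{-t/k}.$$

The fixed point is never reached. Reaching it up to $\theta<1$ takes at least $k\ln(1/\theta)$ steps, although the input has only $O(\log k)$ bits.

**Remark 1.** If negative coefficients were allowed in (1), one could repeatedly optimize over $y^0+\operatorname{span}D$. Each refutation would enlarge the span, so $m+1$ calls would suffice. The output would not in general be generated, and in Section 6.2 it need not give a valid bound. Repeatedly optimizing over the generated points is finite, since no certificate can recur, but this argument bounds the number of calls only by $|\mathcal D|+1$.

## 3. Reaching a Fixed Point by Centering

In Sections 3 and 4, we assume that $\mathcal D\subseteq\mathbb Z^m$ and $\|d\|_\infty\le\Delta$ for all $d\in\mathcal D$, where $\Delta$ is a positive integer. Rational certificates can be scaled to this form. The present section counts only calls to the rule.

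We first suppose that $y^0>0$. Choose $\mu$ and $\Gamma$ with $0<\mu\le\min_iy^0_i$ and $\Gamma\ge s^Ty^0$, and put

$$R=\sqrt m\,\Delta,\qquad \Lambda=\ln(e^2m\Delta R\,\Gamma/\mu).$$

By (2), $\Gamma/\mu\ge\|s\|_1\ge1/\Delta$, so $\Lambda\ge2$. If $b$ in (1) is integral, we can take $s=b-Ax$ for an optimal $x$, and $\Gamma$ equal to the duality gap of $y^0$. By (3), the Euclidean norm satisfies

$$\|u\|\le R\,G(u)\qquad\forall u\in\operatorname{cone}\mathcal D. \tag{4}$$

### 3.1 Characteristic Function of the Cone of Certificates

Let $K\subseteq\operatorname{cone}\mathcal D$ be a polyhedral cone with span $L$ of dimension $\rho$. Define

$$K^*=\{w\in L\mid w^Tu\ge0\ \ \forall u\in K\},\qquad \varphi_K(v)=\int_{K^*}e^{-w^Tv}\,dw\quad(v\in K),$$

where we integrate with respect to Lebesgue measure on $L$. For $K=\{0\}$, put $\varphi_K(0)=1$. The function $\varphi_K$ is homogeneous of degree $-\rho$. We will minimize it over

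$$F(K)=\{v\in\operatorname{ri}K\mid y^0+v\ge0\},$$

where $\operatorname{ri}$ denotes the relative interior.

**Lemma 1.** *If $F(K)\ne\emptyset$, then $\varphi_K$ attains a finite minimum on $F(K)$. This minimum is at least $(eR\Gamma)^{-\rho}$.*

*Proof.* Assume $\rho\ge1$. Let $Z$ be the ball in $L$ of radius $1/R$ centered at the orthogonal projection of $-s$ onto $L$. By (4), $0\le w^Tu\le2G(u)$ for all $w\in Z$ and $u\in K$. In particular, $Z\subseteq K^*$.

Let $v\in F(K)$. By (3), we have $w^Tv\le\rho$ on the ball $\frac{\rho}{2\Gamma}Z\subseteq K^*$. This ball contains a cube with side $1/(R\Gamma)$, which gives the lower bound.

For $v\in\operatorname{ri}K$, the product $w^Tv$ is at least a positive multiple of $\|w\|$ on $K^*$, so $\varphi_K(v)$ is finite. For $v$ on the relative boundary of $K$, some non-zero $w_0\in K^*$ is orthogonal to $v$, and the integral over $Z+\mathbb R_+w_0$ is infinite. By Fatou's lemma, $\varphi_K$ is lower semicontinuous on the compact set $\{v\in K\mid y^0+v\ge0\}$. It therefore attains its minimum there, at a point of $F(K)$. □

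The next two lemmas describe the effect of replacing $K$ by $K'=K+\mathbb R_+d$, where $d\in\mathcal D$.

**Lemma 2.** *Let $d\notin L$ and let $\delta$ be the distance from $d$ to $L$. For $v\in\operatorname{ri}K$ and $\alpha>0$,*

$$\varphi_{K'}(v+\alpha d)=\frac{\varphi_K(v)}{\alpha\delta}. \tag{5}$$

*Moreover, for each $v\in F(K)$ there is $v'\in F(K')$ with $\varphi_{K'}(v')\le\frac{em\Delta}{\mu\delta}\varphi_K(v)$.*

*Proof.* Describe $w\in\operatorname{span}K'$ by its projection $w'$ onto $L$ and the number $t=w^Td$. The dual cone of $K'$ is then given by $w'\in K^*$ and $t\ge0$, and $dw=dw'\,dt/\delta$. Integration gives (5).

For the second claim, take $v'=\frac{\rho}{\rho+1}v+\frac{\mu}{(\rho+1)\Delta}d\in\operatorname{ri}K'$. The point $y^0+v'$ is a convex combination of $y^0+v\ge0$ and $y^0+\mu d/\Delta\ge0$. By homogeneity, shrinking $v$ multiplies $\varphi_K$ by $(1+1/\rho)^\rho\le e$, or by $1$ if $\rho=0$. Now use (5) and $\rho+1\le m$. □

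We also use Grünbaum's (1960) inequality in the form given by Lovász and Vempala (2007, Lemma 5.12): under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.

**Lemma 3.** *Let $d\in L$ and $v\in\operatorname{ri}K$. If the derivative of $\varphi_K$ at $v$ in direction $d$ is non-negative, then $v\in\operatorname{ri}K'$ and $\varphi_{K'}(v)\le(1-1/e)\,\varphi_K(v)$.*

*Proof.* The cones $K\subseteq K'$ have the same span, so $v\in\operatorname{ri}K'$. Let $\bar w$ be the mean of the log-concave density $e^{-w^Tv}/\varphi_K(v)$ on $K^*$. Differentiating under the integral gives, within $L$,

$$\nabla\ln\varphi_K(v)=-\bar w. \tag{6}$$

Hence $\bar w^Td\le0$, so the half-space $w^Td\le0$ has probability at least $1/e$. Its boundary has probability zero because $d\ne0$. The dual cone of $K'$ is the part of $K^*$ where $w^Td\ge0$, and the claim follows. □

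### 3.2 Number of Calls

> **inputs:** initial solution $y^0>0$, rule
> 1. Set $K:=\{0\}$.
> 2. Find a minimizer $v$ of $\varphi_K$ on $F(K)$. Set $y:=y^0+v$.
> 3. Call the rule on $I^*(y)$. If it accepts, **return** $y$.
> 4. Let $d$ be the certificate. Set $K:=K+\mathbb R_+d$ and go to line 2.

Algorithm 1: Centering in the cone of certificates.

**Theorem 1.** *Let the certificates be integer vectors bounded by $\Delta$, let $r\le m$ be the rank of $\mathcal D$, and let $y^0>0$. Algorithm 1 returns a generated fixed point after at most $1+r+er\Lambda$ calls.*

*Proof.* Call an execution of line 4 a *rank step* if $d\notin\operatorname{span}K$, and a *cut step* otherwise. In a cut step, $d_i\ge0$ whenever $y_i=0$. Therefore $v+td\in F(K)$ for small $t>0$, and Lemma 3 applies because $v$ is a minimizer. In a rank step, Lemma 2 applies. Thus $F(K)$ stays non-empty and line 2 is well defined.

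Consider the minimizer $v$ after $\rho$ rank steps and $N$ cut steps. The product of the distances $\delta$ over the rank steps is the square root of the Gram determinant of $\rho$ linearly independent integer vectors. It is therefore at least $1$. Lemmas 1–3 give

$$(eR\Gamma)^{-\rho}\le\varphi_K(v)\le(em\Delta/\mu)^\rho\,e^{-N/e}.$$

Hence $N\le e\rho\Lambda$, where $\rho\le r$. □

For linearly independent $g_1,\dots,g_\rho$, let $\operatorname{vol}(g_1,\dots,g_\rho)$ be the $\rho$-dimensional volume of their parallelepiped. If they generate $K$, repeated use of (5) gives

$$\varphi_K\Big(\sum_j\lambda_jg_j\Big)=\frac1{\operatorname{vol}(g_1,\dots,g_\rho)\prod_j\lambda_j}\qquad(\lambda>0). \tag{7}$$

In Example 1, the first two calls return both certificates. Line 2 then maximizes $\lambda_1\lambda_2$. Feasibility implies $\lambda_1+\lambda_2\le2$, so the maximizer is $(1,1)$ and the third call accepts.

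**Remark 2.** Theorem 1 is optimal up to the logarithmic factor. Let the rule accept only $[m]$ and otherwise return $-e^i$ for the least $i\notin I$, where $e^i$ is a standard-basis vector. For $y^0=s=(1,\dots,1)$, the theorem gives $O(m\log(2m))$ calls, while any generated fixed point needs all $m$ certificates.

The bound need not improve in each iteration of Algorithm 1. If $G$ can be evaluated up to a constant factor, as in (1), a small change makes the output nearly the best point generated by all the certificates seen.

**Proposition 1.** *Under the assumptions of Theorem 1, let $0<\gamma\le1$ and $\kappa=m/\gamma$. Whenever $K\neq\{0\}$, let line 2 minimize $\psi_K=\varphi_KG^{-\kappa}$ instead of $\varphi_K$. After $O(\kappa(\Lambda+\ln(1/\gamma)))$ calls, the algorithm returns a generated fixed point $y^0+v$ such that $G(u)\le(1+\gamma)G(v)$ for every generated point $y^0+u$.*

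*Proof.* As in Lemma 1, the minimum exists and is at least $(eR\Gamma)^{-\rho}\Gamma^{-\kappa}$. In a cut step, the derivative of $\ln\varphi_K$ along $d$ is at least $\kappa G(d)/G(v)>0$, so Lemma 3 applies.

After the first rank step, the point $\mu d/\Delta$ has value at most $(\Delta/\mu)^{1+\kappa}/\delta$. In later rank steps, use the point $(1-\omega)v+\omega\mu d/\Delta$ with $\omega=1/(m+\kappa)$. Since $(1-\omega)^{-(\rho+\kappa)}\le e$ for $\rho<m$, equation (5) shows that the minimum grows by a factor of at most $e(m+\kappa)\Delta/(\mu\delta)$. Comparing the upper and lower bounds gives

$$N/e\le\rho\big(\Lambda+\ln(1+1/\gamma)\big)+\kappa\Lambda.$$

At the output, the derivative of $\ln\psi_K$ along $u-v$ is non-negative. We have $\bar w^Tu\ge0$, and (6) with homogeneity gives $\bar w^Tv=\rho$. Hence $\kappa\,(G(u)/G(v)-1)\le\rho\le m$. □

### 3.3 Arbitrary Initial Solutions

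We now allow any $y^0\ge0$ and remove the dependence on $\Gamma/\mu$. Let

$$H=m!\,\Delta^m,\qquad W=\{w\in\mathbb Z^m\mid\|w\|_\infty\le H\}.$$

A positive integer vector $\tilde y$ is a *surrogate* of $y^0$ if $w^Ty^0<0$ implies $w^T\tilde y<0$ for all $w\in W$.

**Lemma 4.** *Let $\tilde y$ be a surrogate of $y^0$. If $v\in\operatorname{cone}D$ and $\tilde y+v\ge0$, then there is a point $y$ generated from $y^0$ with $I^*(y)\supseteq I^*(\tilde y+v)$.*

*Proof.* Put $I=I^*(\tilde y+v)$. Let $C$ be the cone generated by the vectors $-d$, $d\in D$, and $e^i$, $i\notin I$. We have $\tilde y\in C$, and the claim is that $y^0\in C$.

Suppose otherwise. By Farkas' lemma, some $w$ has non-negative products with all generators of $C$ and satisfies $w^Ty^0<0$. Intersect the cone defined by these non-negativity conditions with an orthant containing $w$. The intersection is pointed, so one of its extreme rays has a negative product with $y^0$. By Cramer's rule, this ray is generated by some $w'\in W$. Then $w'^T\tilde y<0$, contradicting $\tilde y\in C$. □

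**Theorem 2.** *Let the certificates be integer vectors bounded by a known $\Delta$. For every $y^0\in\mathbb R^m_+$, a generated fixed point can be found with $O(m^3\log(2m\Delta))$ calls.*

*Proof.* We first find a small $z\in\mathbb Z^m_+$ with

$$\operatorname{sign}(w^Tz)=\operatorname{sign}(w^Ty^0)\qquad\forall w\in W. \tag{8}$$

The real solutions of (8) form the relative interior of a polyhedral cone. This cone lies in $\mathbb R^m_+$ because $W$ contains the standard basis. By Cramer's rule, its extreme rays have integer generators with entries at most $(m-1)!\,H^{m-1}$. Let $z$ be the sum of a maximal linearly independent family of these generators. Then $z$ lies in the relative interior and $\|z\|_\infty\le m!\,H^m$.

Put $\tilde y=(mH+1)z+(1,\dots,1)$. This is a surrogate, since $w^Tz\le-1$ implies $w^T\tilde y\le-1$ for $w\in W$.

Run Algorithm 1 from $\tilde y$. Whenever it asks about $I^*(\tilde y+v)$, find $y$ as in Lemma 4 and call the rule on $I^*(y)$. If the rule accepts, return $y$. Otherwise, pass the certificate to Algorithm 1. It belongs to $\mathcal D$ and is non-negative on $I^*(\tilde y+v)$, which is all that the proof of Theorem 1 uses.

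For the analysis, choose $s$ as a vertex of the polyhedron given by $s\ge0$ and (2). Cramer's rule gives $\|s\|_\infty\le H$. For the run from $\tilde y$, we can thus take $\mu=1$ and $\Gamma=H\|\tilde y\|_1$. Then

$$\Lambda=O\big(m\log(2m\Delta)+\log(1+\|z\|_\infty)\big), \tag{9}$$

which is $O(m^2\log(2m\Delta))$ for our $z$. □

## 4. Reaching a Fixed Point in Polynomial Time

Algorithm 1 requires exact minimization of an integral. To avoid this, we keep only a simplicial subcone of $\operatorname{cone}D$, for which (7) applies, and replace the logarithm by a piecewise-affine function.

Let $\eta=1/(4m^2)$ and $q=1+\eta$. Let $U$ be the concave function on $(0,\infty)$ that interpolates $\ln$ linearly between consecutive integer powers of $q$. For all $t>0$,

$$0\le\ln t-U(t)\le\eta^2/8,\qquad 1/q\le t\,U'_\pm(t)\le q, \tag{10}$$

where $U'_\pm$ are the one-sided derivatives. Indeed, on a piece $[a,qa]$ the interpolation error is at most $(\eta a)^2/(8a^2)$, and the slope is $1/\xi$ for some $\xi\in[a,qa]$.

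> **inputs:** positive integer vector $y^0$, rule, bound $\Delta$
> 1. Set $\rho:=0$.
> 2. Maximize $\sum_{j=1}^\rho U(\lambda_j)$ over $\lambda>0$ subject to $y=y^0+\sum_{j=1}^\rho\lambda_jg_j\ge0$.
> 3. Call the rule on $I^*(y)$. If it accepts, **return** $y$. Otherwise let $d$ be the certificate.
> 4. If $d\notin\operatorname{span}\{g_1,\dots,g_\rho\}$, set $\rho:=\rho+1$ and $g_\rho:=d$, and go to line 2.
> 5. Write $d=\sum_ja_jg_j$ and choose $k$ maximizing $a_k/\lambda_k$.
> 6. Choose $\tau\in\{2^i\mid i\in\mathbb Z\}$ with $\eta/2<\tau a_k\le\eta$. Set $g_k:=g_k+\tau d$ and go to line 2.

Algorithm 2: Centering in a simplicial cone.

Here $K=\operatorname{cone}\{g_1,\dots,g_\rho\}$ and $v=\sum_j\lambda_jg_j$. Line 4 is a rank step and line 6 is a cut step. Since $G(d)>0$ and $G(g_j)>0$ for all $j$, we have $a_k>0$, so $\tau$ exists. The next lemma is a version of the volume estimate of Yamnitsky and Levin (1982).

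**Lemma 5.** *Let $K'$ be the cone after a cut step of Algorithm 2. Then $K'$ is simplicial with the same span as $K$, $v\in\operatorname{ri}K'$, and*

$$\varphi_K(v)/\varphi_{K'}(v)\ge1+1/(36m^2).$$

*Proof.* Put $\alpha_j=a_j/\lambda_j$ and $\beta_j=\alpha_j/\alpha_k\le1$. Let

$$P=\sum_{j\ne k}\max\{\beta_j,0\}\le m-1,\qquad Q=\sum_{j\neq k}\max\{-\beta_j,0\}.$$

Since $d$ is non-negative on $I^*(y)$, the vector $a$ is a feasible direction at $\lambda$ in line 2. By optimality and (10), $\sum_j\nu_j\alpha_j\le0$ for some numbers $\nu_j\in[1/q,q]$. Hence $(1+P)/q\le qQ$, and so

$$Q\ge(1+P)(1-2\eta)\ge P+\tfrac12.$$

Let $\sigma=\tau a_k$ and $t=\sigma/(1+\sigma)$, so that $1/(9m^2)\le t\le1/(4m^2)$. The update multiplies $\operatorname{vol}(g_1,\dots,g_\rho)$ by $1+\sigma$. With respect to the new generators, $v$ has the positive coordinates

$$\lambda'_k=\lambda_k/(1+\sigma),\qquad\lambda'_j=\lambda_j(1-t\beta_j)\quad(j\ne k).$$

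By (7),

$$\frac{\varphi_K(v)}{\varphi_{K'}(v)}=\prod_{j\ne k}(1-t\beta_j)\ge(1-tP)(1+tQ)\ge1+\frac t2-t^2m^2\ge1+\frac t4.$$

The claim follows from $t\ge1/(9m^2)$. □

**Theorem 3.** *Let the certificates be integer vectors bounded by a known $\Delta$, and let $y^0\in\mathbb Q^m_+$. A deterministic algorithm finds a generated fixed point, together with the coefficients of the certificates, with $O(m^6\log(2m\Delta))$ calls. Outside the calls, its number of bit operations is polynomial in $m$, $\log\Delta$ and the encoding length of $y^0$.*

*Proof.* First let $y^0$ be a positive integer vector. As in the proof of Theorem 2, take $\mu=1$ and $\Gamma=H\|y^0\|_1$.

*Number of iterations.* By (7) and (10), the point chosen in line 2 minimizes $\ln\varphi_K$ on $F(K)$ up to an error $m\eta^2/8\le1/(128m^2)$. By Lemma 5, a cut step followed by line 2 therefore lowers $\ln\varphi_K(v)$ by at least

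$$\frac1{37m^2}-\frac1{128m^2}\ge\frac1{60m^2}.$$

Rank steps are covered by Lemma 2, with a further factor of at most $e$ for the error. Cut steps preserve the span, so the product of the distances $\delta$ is again at least $1$. After $\rho$ rank steps and $N$ cut steps, every maximizer in line 2 satisfies

$$(eR\Gamma)^{-\rho}\le\varphi_K(v)\le(e^2m\Delta)^\rho e^{-N/(60m^2)}. \tag{11}$$

Thus $N\le60m^3(\Lambda+1)$.

*Size of the numbers.* Put $M=(e^2m\Delta R\Gamma)^m$ and $h_j=\lambda_jg_j$. Every generator has $G(g_j)\ge1$, and $\sum_jG(h_j)\le\Gamma$ by (3). Hence $\lambda_j\le\Gamma$ and, by (4), $\|h_j\|\le R\Gamma$. By (7) and (11),

$$\operatorname{vol}(h_1,\dots,h_\rho)\ge(e^2m\Delta)^{-m}.$$

Hadamard's inequality now gives $\|h_j\|\ge1/M$, so

$$1/(M\|g_j\|)\le\lambda_j\le\Gamma. \tag{12}$$

In a cut step we have $d=\sum_j\alpha_jh_j$. Cramer's rule and Hadamard's inequality give $\alpha_k\le M$. Moreover, $1\le G(d)\le\alpha_k\Gamma$. Since $a_k=\alpha_k\lambda_k$, it follows that

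$$\eta/(2M\Gamma)<\tau\le M\Gamma\|g_k\|.$$

By the lower bound, all generators have a common denominator that is a power of two not exceeding $2M\Gamma/\eta$. By the upper bound, an update multiplies $\|g_k\|$ by at most $1+RM\Gamma$. There are polynomially many updates, so the generators have polynomial encoding length.

*Line 2.* By (12), all maximizers lie in a known range on which $U$ has polynomially many pieces. The function $U/\ln q$ takes the value $i$ at $q^i$, so these pieces have rational coefficients of polynomial length. Line 2 is therefore a rational linear program of polynomial size and can be solved exactly in polynomial time. Lines 4–6 need only Gaussian elimination and comparisons.

*General $y^0$.* We use the following result of Frank and Tardos (1987). Given $y^0\in\mathbb Q^m$ and a positive integer $n$, one can find in polynomial time $z\in\mathbb Z^m$ such that $\|z\|_\infty\le2^{4m^3}n^{m(m+2)}$ and $\operatorname{sign}(w^Tz)=\operatorname{sign}(w^Ty^0)$ for all integer $w$ with $\|w\|_1<n$.

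Taking $n=mH+1$ yields (8). We proceed as in the proof of Theorem 2, with Algorithm 2 in place of Algorithm 1. By (9), $\Lambda=O(m^3\log(2m\Delta))$, which gives the stated number of calls. Each point $y$ from Lemma 4 and its coefficients are found by a linear program with $|D|$ variables, again in polynomial time. □

**Remark 3.** Theorems 1–3 call the rule only on zero sets of generated points, and the rule may return different certificates for the same set. In Theorems 2 and 3, $y^0$ can be the output of capacity scaling, which is then turned into an exact fixed point with a bound at least as good. If the rule for (1) is refutation complete, the output is an exact dual optimum.

## 5. Reaching a Fixed Point in Linear Space

The preceding algorithms store many vectors of length $m$, whereas the original scheme needs only a few. We now show that exact termination is possible with linear space as well.

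A rule is *deterministic* if its certificate $d(I)$ depends only on $I$. It is *monotone* if every superset of an accepted set is accepted, an assumption also considered by Dlask and Werner (2024, Section 4.1). Certificates may now be real vectors. The idea is to combine only certificates of nested sets. A single list of indices then describes all these sets, and their certificates can be recomputed when needed.

**Theorem 4.** *Let the rule be deterministic and monotone, and let $y^0\in\mathbb R^m_+$. There is a fixed point equal to $y^0$ plus a non-negative combination of the certificates of at most $m$ nested sets. In exact real arithmetic, it can be found with at most $e\cdot m!$ pivots, each using $O(m^3)$ calls. Apart from the workspace of the rule, only $O(m)$ numbers and indices are stored.*

*Proof.* If $\emptyset$ is accepted, then $y^0$ is a fixed point, so assume it is refuted. A *flag* is a sequence $(i_1,\dots,i_k)$ of distinct indices, $k\ge0$, such that $\{i_1,\dots,i_k\}$ is refuted. By monotonicity, all the sets $I_j=\{i_1,\dots,i_j\}$ with $0\le j\le k$ are refuted. By (2), the set $[m]$ is accepted, so $k<m$.

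Let $y^\varepsilon=y^0+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$. For all small $\varepsilon>0$, this vector is positive and lies in no proper subspace spanned by certificates and standard-basis vectors. With each flag, associate the system

$$\sum_{i\notin I_k}y_ie^i-\sum_{j=0}^k\lambda_jd(I_j)=y^\varepsilon \tag{13}$$

of $m$ equations in $m+1$ non-negative variables $y_i$ and $\lambda_j$.

*Segments.* In any solution of (13), the columns of the positive variables span $\mathbb R^m$. Thus at most one variable is zero. If one is, the other columns form a basis and the zero variable can be increased. The solution set is bounded by (3), applied to $y^\varepsilon$. It is therefore either empty or a segment with two distinct ends, which are exactly the solutions with a zero variable.

*Pairing of ends.* We pair an end with an end of another segment that has the same positive variables.

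1. If $y_i=0$ for some $i\notin I_k$ and $I_k\cup\{i\}$ is refuted, append $i$ to the flag. The new end has $\lambda_{k+1}=0$.
2. If $\lambda_k=0$ and $k\ge1$, delete $i_k$. The new end has $y_{i_k}=0$.
3. If $\lambda_j=0$ and $1\le j<k$, exchange $i_j$ and $i_{j+1}$. Only $I_j$ changes, and the new end has $\lambda_j=0$.

Operations 1 and 2 are mutually inverse, and operation 3 is its own inverse.

Two kinds of ends remain unpaired. The first kind has $y_i=0$ with $I_k\cup\{i\}$ accepted, and we call it *terminal*. The second kind has $\lambda_0=0$. This is impossible for $k\ge1$, because row $i_1$ of (13) would read

$$0<y^\varepsilon_{i_1}=-\sum_{j=1}^k\lambda_jd(I_j)_{i_1}\le0.$$

So the only end of the second kind is the solution $y=y^\varepsilon$ for the empty flag.

*The path.* Start at this end. Repeatedly move to the other end of the current segment, which we call a pivot, and then to its partner. Every segment has two ends, every end has at most one partner, and the starting end has none. Hence no segment is visited twice. There are at most $\sum_{k=0}^m m!/(m-k)!\le e\cdot m!$ flags, so a terminal end is reached within this number of pivots.

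*Implementation.* At the start of a pivot, let $B$ be the matrix of columns of the positive variables and let $a$ be the remaining column. Put $p=B^{-1}a$. The variable that becomes zero is the one minimizing $(B^{-1}y^\varepsilon)_l/p_l$ over $l$ with $p_l>0$. For all small $\varepsilon$, it is found by comparing lexicographically the rows of $B^{-1}[\,y^0\ e^1\cdots e^m\,]$, each divided by its $p_l$. No numerical value of $\varepsilon$ is needed. We compute the columns of this matrix one at a time and retain only the indices that are still tied.

A pivot thus solves $m+2$ systems with matrix $B$. In exact arithmetic, conjugate gradients solve a positive definite system of order $m$ in at most $m$ iterations, using a constant number of vectors (Hestenes & Stiefel, 1952). We apply this to $B^TB$. A product with $B$ or $B^T$ is computed column by column from the flag, using at most $m$ calls. This gives $O(m^3)$ calls per pivot and $O(m)$ storage.

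*Output.* At the terminal end, the basis $B$ satisfies $B^{-1}y^\varepsilon\ge0$ for all small $\varepsilon$, so $B^{-1}y^0\ge0$. This vector gives $\lambda\ge0$ such that $y=y^0+\sum_j\lambda_jd(I_j)$ is non-negative and vanishes on the accepted set $I_k\cup\{i\}$. By monotonicity, $y$ is a fixed point. □

## 6. Weighted CSP and Weighted Max-SAT

We now apply Theorem 3 to two explicit relaxations and to one exponentially large linear program. All weights are finite and rational.

### 6.1 LP Relaxations

Dlask and Werner (2024) give rules for the LP relaxations of the binary Weighted CSP (WCSP) and of Weighted Max-SAT in their Algorithm 4 and Section 6.1, respectively. The fixed points of the first rule are the VAC solutions.

**Corollary 1.** *For both relaxations, a generated fixed point can be computed in polynomial time from any rational dual-feasible solution. The number of calls is bounded by a polynomial in $m$ that does not depend on the weights.*

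*Proof.* We use the slacks of the dual inequalities as coordinates. The Max-SAT rule is stated for a dual from which the variables $p_i$ have been eliminated. If neither inequality containing $p_i$ is active, we return the direction that decreases $p_i$. Otherwise we apply the rule and extend its direction to $p$ by their equation (55).

In both rules, a certificate is built from $O(m)$ intermediate vectors. Each is a sum of at most $m$ earlier ones and a signed standard-basis vector. The constraint matrices have entries in $\{-1,0,1\}$. Hence the certificates are integral with $\log\Delta=O(m\log(2m))$ and are computable in polynomial time. Theorem 3 applies. □

### 6.2 Super-Reparametrizations

Let the tuples $T$ of a WCSP be partitioned into sets $T_S$, one for each scope $S$. An assignment $x$ uses one tuple from each $T_S$. Let $\chi(x)\in\{0,1\}^T$ indicate these tuples. For weights $f\in\mathbb R^T$, the objective $f^T\chi(x)$ is at most

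$$B(f)=\sum_S\max_{t\in T_S}f_t.$$

The tuples attaining these maxima are *active*. The vector $f$ is a *super-reparametrization* of $g$ if $f^T\chi(x)\ge g^T\chi(x)$ for all $x$. The minimum of $B$ over such $f$ equals the optimal value of the WCSP $g$ (Komodakis & Paragios, 2008; Dlask, Werner, & de Givry, 2023, Theorem 2). Computing this minimum is therefore NP-hard.

Dlask et al. (2023) lower $B$ along directions obtained by refuting the CSP of active tuples. We write a certificate for a CSP with allowed tuples $I\subseteq T$ as a pair $(p,\zeta)$ such that

$$p^T\chi(x)\ge0\ \ \forall x,\qquad p_t\le\zeta_S\ \ \forall S,\ t\in I\cap T_S,\qquad\sum_S\zeta_S<0. \tag{14}$$

If $I\cap T_S=\emptyset$, one can take $p=0$ and $\zeta=-e^S$. We assume that all such CSPs are refuted. The first condition in (14) is an inequality, so only non-negative combinations of certificates are guaranteed to preserve validity of the bound.

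**Corollary 2.** *Consider any polynomial-time procedure that either accepts a CSP or returns a rational certificate (14). Given $g\in\mathbb Q^T$, one can compute in polynomial time a super-reparametrization $f$ of $g$ such that:*

- *the procedure accepts the CSP of active tuples of $f$;*
- *$B(f)\le B(g)$;*
- *$f-g$ is a non-negative combination of the returned vectors $p$.*

*The number of calls is bounded by a polynomial in the size of the CSP, independently of $g$.*

*Proof.* For $t\in T_S$, put $z_S=\max_{t'\in T_S}g_{t'}$, $y^0_t=z_S-g_t$ and $d_t=\zeta_S-p_t$. By (14), $d$ is non-negative on $I$, and $\chi(x)^Td<0$ for any fixed assignment $x$. The procedure has polynomial output length. After we scale $(p,\zeta)$ to clear denominators, the vectors $d$ form a finite integer set with polynomially bounded $\log\Delta$. A multiple of $\chi(x)$ satisfies (2).

Theorem 3 gives a fixed point $y=y^0+\sum_j\lambda_jd^j$ with $\lambda\ge0$. Put $f=g+\sum_j\lambda_jp^j$ and $z'=z+\sum_j\lambda_j\zeta^j$. Then $f$ is a super-reparametrization of $g$ and $y_t=z'_S-f_t\ge0$. The accepted set $I^*(y)$ meets every $T_S$, so $z'_S=\max_{t\in T_S}f_t$. Hence $I^*(y)$ is the set of active tuples of $f$, and $B(f)=\sum_Sz'_S\le B(g)$. □

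The third property is essential. Without it, one could raise every weight to the maximum of its scope, making all tuples active without improving the bound.

## 7. Conclusion

We have shown that bounding a linear program by constraint propagation does not require a threshold. For integer certificates of known bounded size, an exact generated fixed point is found with a number of calls polynomial in the dimension and the bit length of the certificates. For rational initial solutions, the remaining work is polynomial too. This holds for incomplete propagation, even when the underlying linear program is NP-hard. For deterministic monotone rules, exact termination is also possible with linearly many stored numbers.

We have not obtained polynomial time and linear space in one algorithm, and we do not know whether this is possible when the program is accessed only through a rule. The algorithms have not been evaluated experimentally.
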